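# Deciding Identifiability of Performative Effects under Selection Bias is NP-hard

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a Decision Support System (DSS) on an outcome $Y$ may have to be inferred from a labelled sample that is subject to selection, together with an unlabelled sample from the domain of interest. Boeken, Zoeter and Mooij (2024) identify $\mathbb E[Y\mid X]$ in that domain by repeated regression whenever a *domain pivot* is measured. We ask how far this criterion can be improved, for graphs with hidden confounding and for discrete, strictly positive distributions. We associate a causal graph with every hypergraph, and prove that the target is identifiable if and only if the hypergraph is 2-colourable. Deciding identifiability is therefore NP-hard. In the identifiable graphs of this family no differentiable formula gives the target, which rules out repeated regression of any depth. Both results carry over to recovery from selection bias with external data, without domain shift. Finally, we locate a boundary among graphs in which the outcome and the selection indicator have no children. If every variable that causes selection, but not $X$ or $Y$, is confounded with at most one other variable, we give a complete polynomial-time criterion. With two, the problem is NP-hard.

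## 1 Introduction

A prediction that is shown to a decision maker can change the action taken, and with it the outcome. It can also change what is written down about a case, and thereby whether the case ever enters a data set. The data that a DSS leaves behind are then distorted twice.

Boeken et al. (2024) treat both distortions as one domain shift. They have labelled data from a source domain, restricted to the selected units $S=1$, and measurements of the features $X$ and further variables $Z$ in a target domain. If $\{X,Z\}$ is a *domain pivot*, meaning that it separates $Y$ from the domain and from $S$, then

$$\mathbb E_t[Y\mid X]=\mathbb E_t\big[\,\mathbb E_s[Y\mid X,Z,S=1]\;\big|\;X\big]. \tag{1}$$

Here $s$ and $t$ indicate source and target. They also state a converse for the case without selection.

One would like to finish this programme as it was finished for causal effects, with an efficient algorithm that either returns a formula of this kind or reports that the target is not identifiable. In this work we show that formulas of this kind do not suffice, and that no efficient complete algorithm exists unless P = NP. The following example shows what such an algorithm would have to recognise.

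**Example 1.** A DSS influences a treatment $A$ and two reports $R_1,R_2$. The reports determine whether a case enters a registry. There are also covariates $B_1,B_2,C_1,C_2$, and the graph has the edges

$$X\to A\to Y,\quad X\to Y,\quad X\to R_j\to S,\quad C_j\to Y,\quad B_1\to R_2,\quad B_2\to R_1,$$
$$Y\leftrightarrow B_j\leftrightarrow C_j\leftrightarrow R_j\qquad(j=1,2).$$

No set of variables is a domain pivot, but $\mathbb E_t[Y\mid X]$ is identifiable. To see what the answer looks like, consider the models with values in $\{-1,1\}$ from Lemma 9 below. In these models $\mathbb E_t[Y\mid X]$ is a constant $\mu$, and

$$m_{r_1r_2}:=\mathbb E_s[Y\mid R_1=r_1,R_2=r_2,S=1]=\mu+\epsilon(r_1-\lambda)(r_2-\lambda),$$

where $\lambda$ is the mean of each report before selection. If either report is averaged out with its correct distribution, the other no longer matters. Hence $\mu$ is the value of the zero-sum game with payoff matrix $m$. For $\epsilon\ne0$,

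$$\mu=\frac{m_{++}m_{--}-m_{+-}m_{-+}}{m_{++}+m_{--}-m_{+-}-m_{-+}}.$$

With more reports, identifiability depends on whether they can be divided between two such players.

**Contributions.** We reduce hypergraph 2-colourability to identifiability in the setting of Boeken et al. (Theorem 3, Corollary 4). We show that an identifiable target need not have a differentiable identification formula (Proposition 5). We transfer both results to selection bias with external data (Corollary 6). We then give a complete polynomial-time criterion for a class of graphs that the reduction only just leaves (Theorem 8).

### 1.1 Related work

Without selection, identifiability of causal effects is decidable in polynomial time, and the do-calculus is complete (Shpitser and Pearl, 2006; Huang and Valtorta, 2006). For a selected sample alone, Correa et al. (2019) prove that the algorithm of Bareinboim and Tian (2015) is complete. Recently, Chen and Mooij (2026) gave a complete identification algorithm for ancestral graphs under selection.

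The closest problem to ours combines a selected sample with unbiased measurements of some of the variables. It was introduced by Bareinboim et al. (2014), who give sufficient conditions, and Correa et al. (2019) give a sound algorithm for causal effects. To our knowledge no complete criterion is known. Repeated regression for this problem is due to Boeken et al. (2023). Ulichney and Coston (2026) estimate a target risk under covariate shift and selective labels, under assumptions that allow adjustment for covariates.

Tikka et al. (2019) show that deciding non-identifiability is NP-hard when the input includes context-specific independence relations. Our input is a plain graph. We are not aware of an earlier hardness result for nonparametric identifiability with such an input. Appendix A credits the ideas used in the proofs.

## 2 Causal modelling of deployment with selection

An *instance* consists of an acyclic directed mixed graph $G$ on $V\cup\{S\}$, where $V=\{X,Y\}\cup Z$, and a set $\Delta$ of children of $X$. A *model* is a pair of structural causal models (SCMs) compatible with $G$, one for the source and one for the target. They share the exogenous distribution and all structural equations outside $\Delta$.

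This is the model of Boeken et al. with the prediction $\hat Y=f(X,\Theta)$ substituted into the equations. The set $\Delta$ contains the children of $\hat Y$ and of the deployment indicator $D$, that is, the variables set by agents who see the prediction as well as $X$. Every pair of equations for $\Delta$ can occur. If the domains differ in $D$, let the equations switch on $D$. If they differ only in $\Theta$, take $\hat Y=\Theta$.

**Assumption 1.** The variables in $V$ take values in countable sets, and $Y$ is bounded. The mass functions $\mathbb P_s(V)$ and $\mathbb P_t(V)$ and the selection probability $\mathbb P_s(S=1\mid V)$ are strictly positive.

All models below satisfy Assumption 1, so no negative result is due to a lack of overlap.

**Definition 1 (Identifiability).** The *data* of a model are $\mathbb P_s(V\mid S=1)$ and $\mathbb P_t(X,Z)$. A quantity is *identifiable* if any two models with the same state spaces and the same data agree on it.

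Our main target is $\mathbb E_t[Y\mid X]$. When the target domain is $D=0$, this is the baseline predictor of Boeken et al. Their deployment and retraining effects are, up to sign, $\mathbb E_t[Y]-\mathbb E_s[Y]$.

We call $u$ and $v$ *siblings* if $u\leftrightarrow v$. A *district* is a connected component of the bidirected edges, and $G_C$ is the subgraph induced by $C$. Every node is its own ancestor. A *sign* is a variable with values in $\{-1,1\}$.

## 3 Identifiability beyond domain pivots

### 3.1 A causal graph for every hypergraph

Let $\mathcal H$ be a hypergraph on $[m]=\{1,\dots,m\}$ with at least one edge, and with at least two vertices in each edge. Call $I\subseteq[m]$ *free* if it contains no edge. The hypergraph is *2-colourable* if $[m]$ can be partitioned into two free sets.

**Definition 2 (The instance $G(\mathcal H)$).** The variables are $X,A,Y,S$, a report $R_j$ and a covariate $C_j$ for each vertex $j$, and a covariate $B_{j,e,k}$ for each vertex $j$, each edge $e$ and each $k\in e\setminus\{j\}$. The directed edges are

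$$X\to A\to Y,\quad X\to Y,\quad X\to R_j\to S,\quad C_j\to Y,\quad B_{j,e,k}\to R_k.$$

The bidirected edges are $C_j\leftrightarrow R_j$ and, for every pair $(j,e)$, those of the *branch*

$$Y\leftrightarrow B_{j,e,k_1}\leftrightarrow\cdots\leftrightarrow B_{j,e,k_l}\leftrightarrow C_j,\qquad \{k_1,\dots,k_l\}=e\setminus\{j\}.$$

Finally, $\Delta=\{A,R_1,\dots,R_m\}$.

These graphs meet the graphical assumption of Boeken et al. Example 1 is the case of a single edge $\{1,2\}$.

**Theorem 3.** In $G(\mathcal H)$, each of $\mathbb E_t[Y\mid X]$ and $\mathbb E_t[Y]-\mathbb E_s[Y]$ is identifiable if and only if $\mathcal H$ is 2-colourable. This remains true if all variables are required to be binary.

The idea is as follows. Two models with the same data differ by a reweighting $\prod_jw_j(R_j)$ of the source population. In either model, reweighting only a free set of reports leaves the distribution of $Y$ unchanged. Given a 2-colouring, we reweight one colour class starting from the first model, and the other class starting from the second. Both operations lead to the same distribution, so the models agree on $Y$. Without a 2-colouring there is enough room to construct two models that disagree.

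Deciding 2-colourability is NP-complete for edges of size at most three (Lovász, 1973), and $G(\mathcal H)$ has polynomial size.

**Corollary 4.** Deciding whether the baseline predictor, the deployment effect or the retraining effect is identifiable is NP-hard. This holds even when every variable except $Y$ and $S$ is measured in both domains.

### 3.2 No regression formula exists

One might hope that exponential time would at least suffice to find a formula like (1). It does not.

**Proposition 5.** Consider $G(\mathcal H)$ with all variables binary, and fix a value $x$. There is no function $\Phi$ that is differentiable at the pair of uniform distributions and satisfies

$$\Phi\big(\mathbb P_s(V\mid S=1),\,\mathbb P_t(X,Z)\big)=\mathbb E_t[Y\mid X=x]$$

in every model.

An expression built from the observed probabilities by sums, products and quotients is smooth wherever these probabilities are positive. This covers repeated regression of any depth and weighting by ratios of observed probabilities. It also covers every formula obtained by combining the do-calculus with marginalisation, conditioning and the chain rule. None of these identifies the target in Example 1. In particular, no subset of the variables is a domain pivot there.

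The proof of Theorem 3 shows what can be done instead. For each value of $(X,A)$, look for positive weights $w(R)$ such that the reweighted labelled data match $\mathbb P_t(B,C)$ and have the conditional independences of the graph. The inverse selection probabilities are one solution. There can be many, but for 2-colourable $\mathcal H$ they all give the same distribution of $Y$.

### 3.3 Selection bias with external data

In the setting of Bareinboim et al. (2014) there is a single population. One observes $\mathbb P(V\mid S=1)$ and $\mathbb P(O)$ for a given $O\subseteq V$.

**Corollary 6.** Take the graph $G(\mathcal H)$, and let $O$ consist of $X$, $A$ and all covariates $B$ and $C$. Each of $\mathbb P(Y\mid X)$ and $\mathbb P(Y\mid\mathrm{do}(A))$ is recoverable if and only if $\mathcal H$ is 2-colourable, and neither has a differentiable formula in the sense of Proposition 5. Hence recoverability with external data is NP-hard to decide, and derivations of the kind listed in Section 3.2 are incomplete for it.

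## 4 A complete criterion under limited confounding

The reduction uses variables $B$ that cause selection, do not cause the outcome, and have two siblings each. We now show that the second sibling is essential. Let $W$ be the set of ancestors of $\{X,Y\}$, and let $K$ be the district of $Y$ in $G_W$.

**Assumption 2.** The nodes $Y$ and $S$ have no children. If $v\notin W\cup\{S\}$ is an ancestor of $S$, then any two siblings of $v$ are siblings of each other.

The second part holds if each such $v$ has at most one sibling, or at most one hidden common cause. Confounding within $W$ is unrestricted.

**Definition 7 (Selection core).** Start with the set of ancestors of $\{X,Y,S\}$. Alternate the following steps until nothing changes:

- (a) keep only the nodes that have a directed path to $S$ within the current set;
- (b) delete each district of the current induced subgraph that is disjoint from $\Delta\cup\{S\}$.

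The remaining set is the *selection core*.

**Theorem 8.** Under Assumption 2, and with no restriction on the countable state spaces, $\mathbb E_t[Y\mid X]$ is identifiable if and only if

1. $K\cap\Delta=\emptyset$, and
2. no node of $K$ lies in the selection core or has a sibling in it.

In that case it is given by sums, products and quotients of observed probabilities.

The conditions can be checked in polynomial time. In $G(\mathcal H)$ the nodes $Y$ and $S$ have no children, and the other ancestors of $S$ outside $W$ have at most two siblings. So among graphs in which $Y$ and $S$ have no children, the problem is polynomial with one sibling and NP-hard with two.

The criterion is already more general than the existence of a pivot.

**Example 2.** Let $X\to A\to Y$, $X\to R\to R'\to S$ and $R\leftrightarrow Y$, with $\Delta=\{A,R\}$. Separating $Y$ from $S$ requires conditioning on $R$ or $R'$, which connects $Y$ to the domain. So there is no pivot. However, the core is $\{S\}$ and Theorem 8 applies. Explicitly, for any fixed $r'$,

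$$\mathbb P_s(X,A,R,Y)\;\propto\;\frac{\mathbb P_s(X,A,R,R'=r',Y\mid S=1)}{\mathbb P_t(R'=r'\mid R)},$$

after which $\mathbb E_t[Y\mid X]=\mathbb E_t[\mathbb E_s[Y\mid X,A]\mid X]$.

## 5 Discussion

The domain pivot criterion can be extended to a complete and efficient one under Assumption 2. For general graphs it cannot, unless P = NP, and the form of the answer has to change as well.

The hardness result concerns exact identifiability. The two models that witness non-identifiability may differ by an amount that decreases rapidly with $m$, and we make no claim about approximate versions. We also do not know whether the general problem lies in NP.

We have used the data regime of Boeken et al., in which unselected source units are not recorded. If their covariates and reports are recorded, the target in $G(\mathcal H)$ is always identifiable, because the selection probabilities can be read off. This is a practical reason to keep such records.

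## References

- E. Bareinboim and J. Tian. Recovering causal effects from selection bias. *AAAI*, 2015.
- E. Bareinboim, J. Tian and J. Pearl. Recovering from selection bias in causal and statistical inference. *AAAI*, 2014.
- P. Boeken, N. de Kroon, M. de Jong, J. M. Mooij and O. Zoeter. Correcting for selection bias and missing response in regression using privileged information. *UAI*, 2023.
- P. Boeken, O. Zoeter and J. M. Mooij. Evaluating and correcting performative effects of decision support systems via causal domain shift. *CLeaR*, 2024. arXiv:2403.00886.
- L. Chen and J. M. Mooij. Complete causal identification from ancestral graphs under selection bias. arXiv:2603.26301, 2026.
- J. D. Correa, J. Tian and E. Bareinboim. Identification of causal effects in the presence of selection bias. *AAAI*, 2019.
- R. J. Evans. Margins of discrete Bayesian networks. *Annals of Statistics*, 2018.
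- M. Hirt and U. Maurer. Player simulation and general adversary structures in perfect multiparty computation. *Journal of Cryptology*, 2000.
- Y. Huang and M. Valtorta. Pearl's calculus of intervention is complete. *UAI*, 2006.
- N. Kallus, X. Mao and M. Uehara. Causal inference under unmeasured confounding with negative controls: a minimax learning approach. arXiv:2103.14029, 2021.
- Y. Kivva, E. Mokhtarian, J. Etesami and N. Kiyavash. Revisiting the general identifiability problem. *UAI*, 2022.
- L. Lovász. Coverings and colorings of hypergraphs. *Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing*, 1973.
- I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.
- J. Tian and J. Pearl. On the testable implications of causal models with hidden variables. *UAI*, 2002.
- S. Tikka, A. Hyttinen and J. Karvanen. Identifying causal effects via context-specific independence relations. *NeurIPS*, 2019.
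- A. Ulichney and A. Coston. Beyond the training distribution: evaluating predictions under distribution shift and selection bias. arXiv:2606.14506, 2026.

## Appendix A Relation to existing literature

In proximal inference, a functional can be identified although the bridge functions that represent it are not unique (Kallus et al., 2021). Our meeting-in-the-middle argument is of a similar kind, but it needs no assumption beyond the graph and positivity. The condition that no two admissible sets cover all players is familiar from secure computation (Hirt and Maurer, 2000).

Parity constructions along bidirected trees go back to Shpitser and Pearl (2006), and perturbations of the uniform distribution are studied by Evans (2018). Kivva et al. (2022) stress that counterexamples must respect positivity, as ours do. The positive half of Theorem 8 applies the factorisation of Tian and Pearl (2002) in the manner of Bareinboim and Tian (2015) and Correa et al. (2019).

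## Appendix B Proofs

For a set of nodes $C$, let $Q[C]$ be the mass function of $C$ when all other variables are set by intervention, with $Q[\emptyset]=1$. It depends only on the values of $C$ and its parents. We use two facts from Tian and Pearl (2002).

**(F1)** If $C'\subseteq C$ contains all its ancestors in $G_C$, then $Q[C']=\sum_{C\setminus C'}Q[C]$.

**(F2)** Order $G_C$ topologically as $v_1,v_2,\dots$, and put $C^{(i)}=\{v_1,\dots,v_i\}$. If $L$ is a union of districts of $G_C$, then wherever $Q[C]>0$,
$$Q[L]=\prod_{v_i\in L}Q[C^{(i)}]/Q[C^{(i-1)}].$$

In particular, the mass function of an ancestral set is a product of one factor per district.

### B.1 Theorem 3: a 2-colouring gives identifiability

Write $B$, $C$ and $R$ for the three groups of variables. Let $B^k$ be the set of $B$-variables that are parents of $R_k$, and let $B^I=\bigcup_{k\in I}B^k$. The sets $B^k$ are disjoint.

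Fix values $(x,a)$. Let $P$ be the source distribution of $(B,C,R,Y)$ given $X=x,A=a$, before selection. The variables $B$ and $C$ and the exogenous inputs of $Y$ are independent of $(X,A)$, and their joint distribution is the same in both domains. Therefore

$$P(B,C)=\mathbb P_t(B,C),\qquad P(Y)=\mathbb P_t(Y\mid x,a).$$

The distribution $P$ has three further properties.

**(I1)** Given $B$, the reports are independent, and $P(R_j\mid B)$ depends only on $B^j$.

Indeed, in the ancestral set $\{X,A,B,R\}$ each report has no children and is a district by itself.

**(I2)** Given $(B,C)$, the reports are independent, and $P(R_j\mid B,C)$ depends on $C$ only through $C_j$.

Indeed, in the ancestral set $\{X,A,B,C,R\}$ the district of $R_j$ consists of $R_j$, $C_j$ and the variables $B_{j,e,k}$. No report and no $C_k$ has a child in this set.

**(I3)** If $I$ is free, then $Y$ is independent of $R_I$ given $(B^I,C)$.

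To see this, consider the ancestral set $\{X,A,B^I,C,R_I,Y\}$. For $j\in I$, every branch $(j,e)$ contains a node $B_{j,e,k}$ with $k\notin I$, and this node is absent from the set. So the district of $Y$ contains no report. Neither $Y$ nor the reports have children in the set, and (I3) follows from the factorisation.

Now take a second model with the same data, and let $P'$ be its counterpart of $P$. In both models the selection probability is a positive function of $R$ alone. Hence $P'=w(R)\,P$ for a positive function $w$. Also $P'(B,C)=P(B,C)$.

Fix any value $b^0$. By (I1),

$$w(r)=\frac{P'(r\mid b^0)}{P(r\mid b^0)}=\prod_jw_j(r_j),\qquad w_j(r_j):=\frac{P'(r_j\mid b^0)}{P(r_j\mid b^0)}.$$

Put $\gamma_j=\mathbb E_P[w_j(R_j)\mid B,C]$. By (I2) and $P'(B,C)=P(B,C)$, we have $\prod_j\gamma_j=1$ for all values of $(B,C)$.

No factor other than $\gamma_j$ depends on $C_j$, so $\gamma_j$ does not depend on it either. Thus $\gamma_j=\mathbb E_P[w_j(R_j)\mid B]$, which by (I1) depends only on $B^j$. The sets $B^j$ are disjoint, so the same argument shows that $\gamma_j$ is constant. Its value at $b^0$ is 1. Writing $w_I=\prod_{j\in I}w_j(R_j)$, we obtain

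$$\mathbb E_P[w_I\mid B,C]=1\qquad\text{for every }I\subseteq[m]. \tag{2}$$

Let $I,J$ be a partition of $[m]$ into free sets. Then also

$$\mathbb E_{P'}[w_J^{-1}\mid B,C]=\mathbb E_P[w_I\mid B,C]=1. \tag{3}$$

For any bounded function $h$,

$$\mathbb E_P[h(Y)]=\mathbb E_P[h(Y)\,w_I]=\mathbb E_{P'}[h(Y)\,w_J^{-1}]=\mathbb E_{P'}[h(Y)].$$

The first equality uses (2) and (I3) for $P$. The second uses $P'=w_Iw_JP$. The third uses (3) and (I3) for $P'$.

So the distribution of $Y$ given $(X,A)$, which is common to both domains, is identifiable. We observe $\mathbb P_t(X,A)$, and $\mathbb P_s(X,A)=\mathbb P_t(X)\,\mathbb P_s(A\mid X,S=1)$. Hence both targets are identifiable. ∎

### B.2 A family of binary models

Let $\mathcal I$ be the family of subsets of $[m]$ that are not free.

**Lemma 9.** Let $|\lambda|\le\frac12$, and let

$$g(r)=g_\emptyset+\sum_{I\in\mathcal I}g_I\prod_{j\in I}(r_j-\lambda) \tag{4}$$

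with real coefficients. For all $\epsilon$ close enough to 0, there is a model for $G(\mathcal H)$ in which all variables in $V$ are signs, $\mathbb P_t(X,Z)$ is uniform, and

$$\mathbb P_s(v\mid S=1)=2^{-|V|}\big(1+\epsilon\,y\,g(r)\big),\qquad \mathbb E_t[Y\mid X,A]=\mathbb E_s[Y\mid X,A]=\epsilon g_\emptyset .$$

*Proof.* Let $X$ and $A$ be independent uniform signs that all other variables ignore.

For each $I\in\mathcal I$, choose an edge $e(I)\subseteq I$. Let $T_I$ be the bidirected tree formed by the branches $(j,e(I))$ and the edges $C_j\leftrightarrow R_j$, for $j\in I$. Each $B$- or $C$-node of $T_I$ has exactly one child, and this child lies in $T_I$.

Put an independent uniform latent sign $U_{\ell,I}$ on every edge $\ell$ of $T_I$. For a node $n$ of $T_I$, let $u_{n,I}$ be the product of the $U_{\ell,I}$ over the edges of $T_I$ at $n$. Let $\pi_{n,I}$ be the product of the values of those parents of $n$ that lie in $T_I$. In the source, let $n$ take the value $v_n$ with conditional probability

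$$\tfrac12\Big(1+\mu_nv_n+\sum_{I:\,n\in T_I}a_{n,I}\,u_{n,I}\,\pi_{n,I}\,v_n\Big). \tag{5}$$

Here $\mu_{R_j}=\lambda$, $\mu_Y=\epsilon g_\emptyset$, and all other $\mu_n$ are zero. Set $a_{n,I}=2^{-m-2}$ for $n\ne Y$, and choose $a_{Y,I}$ so that

$$\prod_{n\in T_I}a_{n,I}=\epsilon g_I(1-\lambda^2)^{|I|}.$$

For small $|\epsilon|$, all probabilities (5) lie in $(0,1)$.

Multiply the factors (5) and average over the latent signs. In each term of the expansion, a node contributes either $1+\mu_nv_n$ or the summand for one set $I$. The average of a term vanishes unless each $U_{\ell,I}$ occurs zero or two times. Since $T_I$ is connected, either all of its nodes contribute the summand for $I$ or none does. Since all trees contain $Y$, at most one set $I$ occurs.

In the term for $I$, each $B$- or $C$-value of $T_I$ occurs twice, once at its own node and once at its child. So $\prod_{n\in T_I}\pi_{n,I}v_n=y\prod_{j\in I}r_j$. Using $(1+\lambda r_j)(r_j-\lambda)=(1-\lambda^2)r_j$, we get

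$$
\begin{aligned}
2^{|V|}\,\mathbb P_s(v)&=(1+\epsilon g_\emptyset y)\prod_j(1+\lambda r_j)+\epsilon y\sum_{I\in\mathcal I}g_I\prod_{j\in I}(1-\lambda^2)r_j\prod_{j\notin I}(1+\lambda r_j)\\
&=\big(1+\epsilon\,y\,g(r)\big)\prod_j(1+\lambda r_j).
\end{aligned}
$$

Select a unit with probability $2^{-m-1}/\prod_j(1+\lambda r_j)$, which lies in $(0,\frac12]$. This gives the stated labelled distribution.

Summing the displayed mass function shows that $(X,A,B,C)$ is uniform and that $\mathbb E_s[Y\mid X,A]=\epsilon g_\emptyset$. In the target, replace each report by an independent uniform sign. This does not affect $(X,A,B,C,Y)$, and it makes $\mathbb P_t(X,Z)$ uniform. ∎

### B.3 Theorem 3: identifiability requires a 2-colouring

Suppose that $\mathcal H$ is not 2-colourable. Let $f$ be the multilinear polynomial whose value $f(I)$ at the indicator vector of $I$ is 0 if $I$ is free and 1 otherwise. Expand $f$ around the two opposite corners of the cube:

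$$f(z)=\sum_I\alpha_I\prod_{j\in I}z_j=\sum_I\beta_I\prod_{j\in I}(z_j-1),$$

where

$$\alpha_I=\sum_{J\subseteq I}(-1)^{|I\setminus J|}f(J),\qquad \beta_I=\sum_{J\subseteq I}(-1)^{|J|}f([m]\setminus J).$$

Let $I$ be free. Every $J\subseteq I$ is free, so $\alpha_I=0$. The complement of such a $J$ is not free, because there is no 2-colouring. Hence $\beta_\emptyset=1$, and $\beta_I=0$ for nonempty free $I$.

Consequently $g(r):=f(2r)$ has the form (4) in two ways: with $\lambda=0$ and $g_\emptyset=0$, and with $\lambda=\frac12$ and $g_\emptyset=1$. For a small $\epsilon>0$, Lemma 9 gives two binary models with identical data. In one of them $\mathbb E_t[Y\mid X]=0$, and in the other $\mathbb E_t[Y\mid X]=\epsilon$.

For the second target, modify both models. Multiply the output of the equation for $Y$ by $A$, and give $A$ mean $\frac12$ in the target domain. The data remain identical, while $\mathbb E_t[Y]-\mathbb E_s[Y]$ equals $0$ in one model and $\epsilon/2$ in the other. ∎

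### B.4 Proposition 5 and Corollary 6

*Proof of Proposition 5.* Code the variables as signs, and suppose that $\Phi$ exists. Let $\Phi'(h)$ be its derivative at the uniform pair along the path that has first argument $2^{-|V|}(1+\epsilon h)$ and uniform second argument. This derivative is linear in $h$.

Lemma 9 with $g=1$ gives $\Phi'(y)=1$. For an edge $e$, Lemma 9 with $g(r)=\prod_{j\in e}(r_j-\lambda)$ gives

$$\Phi'\Big(y\prod_{j\in e}(r_j-\lambda)\Big)=0\qquad\text{for all }|\lambda|\le\tfrac12.$$

The left side is a polynomial in $\lambda$ with leading coefficient $(-1)^{|e|}\Phi'(y)\neq0$. This is a contradiction. ∎

*Proof of Corollary 6.* Section B.1 uses the target data only through the distribution of $(X,A,B,C)$. It therefore recovers $\mathbb P(Y\mid X,A)$, and with it both quantities.

For the negative statements, take the source SCMs of Lemma 9 as the single population. In each of them $\mathbb P(O)$ is uniform and $\mathbb E[Y\mid X]=\mathbb E[Y\mid\mathrm{do}(A)]=\epsilon g_\emptyset$. So the two models of Section B.3 and the proof of Proposition 5 apply unchanged. ∎

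### B.5 Theorem 8: sufficiency

Let $N$ be the set of ancestors of $\{X,Y,S\}$. Let $F$ consist of $K$ and its siblings in $N$. By condition 2, $F$ is disjoint from the core, and in particular $S\notin F$.

A node of $F\setminus K$ lies outside $W$, since $K$ is a district of $G_W$. It is therefore an ancestor of $S$, and by Assumption 2 all its siblings in $N$ belong to $F$. So $F$ is a district of $G_N$.

Evaluate all source factors $Q_s$ at $S=1$. Let $H$ denote the current set in Definition 7. We show by induction that the data determine:

- $Q_s[H]$, up to a constant factor;
- $Q_t[H\setminus\{Y,S\}]$;
- the ratio $Q_s[F]/Q_s[F\cap H]$.

For $H=N$, the first two are marginals of the data and the third is 1. All factors that we divide by are positive, by Assumption 1.

*Step (a).* Let $H'$ be the set of ancestors of $S$ in $G_H$. The first two items for $H'$ follow from (F1). Order $H$ topologically with $H'$ first. For $v_i\notin H'$, the ratio $Q_s[H^{(i)}]/Q_s[H^{(i-1)}]$ is determined, because no summation over $S$ is needed and the constant cancels. The sets $F\cap H$ and $F\cap H'$ are unions of districts of $G_H$ and $G_{H'}$. By (F2), the product of these ratios over $v_i\in F\cap(H\setminus H')$ equals $Q_s[F\cap H]/Q_s[F\cap H']$. This gives the third item.

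*Step (b).* Now $Y\notin H$, since $Y$ has no children. A deleted district $L$ is also a district of $G_{H\setminus\{S\}}$, so (F1) and (F2) determine $Q_t[L]$. Since $L\cap\Delta=\emptyset$, we have $Q_s[L]=Q_t[L]$. Dividing by this factor gives the first two items. The third follows because $L$ is contained in $F$ or disjoint from it.

At the end $F\cap H=\emptyset$, so $Q_s[F]$ is determined. Then (F1) gives $Q_s[F\cap W]$, and (F2) gives $Q_s[K]$. By condition 1, $Q_s[K]=Q_t[K]$. Since $Y$ has no children,

$$\mathbb P_t(Y\mid W\setminus\{Y\})=Q_t[K]\Big/\sum_YQ_t[K].$$

Averaging over the observed target distribution gives $\mathbb E_t[Y\mid X]$. ∎

### B.6 Theorem 8: necessity

We let variables be tuples of coordinates. A variable that receives no coordinate is an independent uniform sign.

**Passing a hidden signal to $Y$.** Let $v_1\leftrightarrow\cdots\leftrightarrow v_k=Y$ be a path in $K$. Suppose that the equation of $v_1$ can use a signal $\xi\in\{0,1\}$, which is constant or a function of exogenous variables. Put $U_0=\xi$, and put a new independent uniform sign $U_i$ on each edge $v_i\leftrightarrow v_{i+1}$.

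For $i<k$, give $v_i$ a sign coordinate $\zeta_i$ with conditional mean $U_{i-1}U_i/2$. Choose a directed path from $v_i$ to $X$ or to $Y$. Each later node on this path, except $Y$, receives a new sign coordinate that copies the previous one with probability $\frac34$ and negates it otherwise. Let $\zeta_i'$ be the last coordinate in this chain. It belongs to $X$ or to a parent of $Y$.

Let $\phi(X)$ be the product of the $\zeta_i'$ that were routed to $X$, and let $\psi$ be the product of those routed to $Y$. Let $Y$ be a sign with conditional mean $U_{k-1}\psi/2$.

The signs $U_1,U_1U_2,\dots,U_{k-2}U_{k-1}$ are independent and uniform. Hence, given the exogenous variables outside this construction, the $\zeta_i$ are independent and uniform whatever $\xi$ is. So the distribution of the new coordinates other than $Y$ does not depend on $\xi$. On the other hand, multiplying the conditional means gives

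$$\mathbb E[Y\phi(X)]=\kappa\,\mathbb E[\xi] \tag{6}$$

for a constant $\kappa>0$. Every new sign has conditional probabilities in $[\frac14,\frac34]$.

**If condition 1 fails,** choose $v_1\in K\cap\Delta$ and let $S$ be an independent fair coin. Set $\xi=0$ in the source. In the target, set $\xi=0$ in one model and $\xi=1$ in the other. The data agree, and by (6) the target regressions differ.

**If condition 2 fails,** let $H$ be the core. Since $Y\notin H$, there is a path $v_0\leftrightarrow v_1\leftrightarrow\cdots\leftrightarrow v_k=Y$ with $k\ge1$, $v_0\in H$ and $v_1,\dots,v_k\in K$.

Let $\mathsf N(\sigma)$ be the distribution on $\mathbb Z$ proportional to $e^{-u^2/(2\sigma)}$. For a positive integer $\sigma$, multiplying it by $e^u$ and normalising shifts it by $\sigma$.

Every district of $G_H$ meets $\Delta\cup\{S\}$. In each district choose a root in this set and a bidirected spanning tree. Let $p_0=v_0,p_1,\dots,p_l$ be the tree path from $v_0$ to its root. Define integer noise terms $\varepsilon_v$, for $v\in H$, as linear combinations of the following independent latent variables.

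- A variable $U\sim\mathsf N(1)$ on $v_0\leftrightarrow v_1$ enters $\varepsilon_{v_0}$ with coefficient 1.
- For $1\le i\le l$, a variable with distribution $\mathsf N(2^{i-1})$ on $p_{i-1}\leftrightarrow p_i$ enters $\varepsilon_{p_{i-1}}$ with coefficient $-1$ and $\varepsilon_{p_i}$ with coefficient 2.
- Every other tree edge carries an $\mathsf N(1)$ variable, which enters its two endpoints with coefficients $1$ and $-1$.
- Every root has a private $\mathsf N(1)$ variable with coefficient 1.

Each $v\in H\setminus\{S\}$ has a child in $H$. Choose one and call it $c(v)$. Define

$$g_v=\varepsilon_v+\sum_{u:\,c(u)=v}g_u .$$

For $v\ne S$, let $g_v$ be a coordinate of $v$. The equation of $S$ can compute $g_S$, which equals $\sum_{v\in H}\varepsilon_v$.

For fixed $U$, the map from the other latent variables to $(\varepsilon_v)_{v\in H}$ is an integer triangular map with diagonal entries $\pm1$. So is the map from $\varepsilon$ to $g$. Hence $g$ has full support on $\mathbb Z^H$. Attach the signal construction with $\xi=\mathbb 1\{U\ge1\}$.

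In the first model, both domains use these equations, and a unit is selected with probability $\frac12e^{-g_S^2/2}$.

In the second model, multiply the joint mass function of the latent variables by $\exp(\sum_v\varepsilon_v)$ and normalise. The exponent is linear, so the latent variables remain independent. Select with probability $\frac12e^{-g_S^2/2-g_S}$, which is less than 1, and keep all other source equations. Given $S=1$, the latent variables then have the same distribution in both models. So the labelled data agree.

The reweighting shifts $U$ and each private root variable by 1. It shifts the $i$-th path variable by $2^{i-1}$, and leaves the other latent variables unchanged. At $p_0$, if it is not the root, the noise term moves by $1-1=0$. At $p_i$ with $0<i<l$ it moves by $2\cdot2^{i-1}-2^i=0$. So only the noise terms of roots move, each by a constant.

In the target domain of the second model, let each root in $\Delta$ subtract this constant. The only other possible root is $S$, which has no children and is not observed in the target. Thus the observed integer coordinates have the same target distribution in both models. The observed sign coordinates are independent of them and do not depend on $\xi$ in distribution. Hence $\mathbb P_t(X,Z)$ agrees as well.

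Both models satisfy Assumption 1. Finally, $\mathbb E[\xi]$ is strictly larger in the second model, so by (6) the target regressions differ. ∎
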